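# HOW MANY LATENT STATES DO PAIRWISE MARKOV MODELS NEED FOR GAUSSIAN LONG MEMORY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear and Gaussian Pairwise Markov Models (PMMs) only generate rational spectra. We consider PMMs with finitely many latent states and arbitrary kernels, and ask how many latent bits they need to model a stationary Gaussian process within Kullback–Leibler rate $\varepsilon$. The spectral density is assumed to be positive and smooth outside finitely many power-law poles or zeros, near which its derivatives obey scale-invariant bounds. If each singularity has the same exponent on both sides, as for fractional ARIMA processes, the answer is $\Theta(\log(1/\varepsilon))$, so polynomially many states suffice. If two such exponents differ, the answer is $\Theta(\log^3(1/\varepsilon))$. Hidden Markov models with Gaussian emissions attain both orders. We also show that, for a non-rational spectrum, the evidence lower bound of a filtering variational distribution needs superpolynomially many states to reach the same accuracy.

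***Index Terms*—** Pairwise Markov Models; Hidden Markov Models; Long memory; Lower bounds; Variational Inference.

## 1. INTRODUCTION

Let $(x_t)$ be a real, centered, stationary Gaussian process, and let $p(\mathbf x_T)$ be the density of $\mathbf x_T=(x_0,\dots,x_T)$. We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$. The process has a spectral density $f$, so that $\mathrm{cov}(x_0,x_k)=\langle fe^{ik\omega}\rangle$, and $\log f$ is integrable. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $f$ unless stated otherwise.

### 1.1. Modelling with a finite latent state

A PMM [1] is a model in which the pair formed by a latent variable $h_t$ and the observation is Markovian:

$$p_\theta(\mathbf h_T,\mathbf x_T)=p_\theta(h_0,x_0)\prod_{t=1}^Tp_\theta(h_t,x_t|h_{t-1},x_{t-1}).\tag{1}$$

Morales and Petetin [2] use it as a generative model containing the Hidden Markov Model (HMM) and the stochastic recurrent neural network. They measure its power by the stationary Gaussian laws that its linear version generates, and they train it with a filtering variational distribution.

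We study how far this programme goes without linearity. The variable $h_t$ takes $K$ values, and the densities in (1) are arbitrary. Let $K(\varepsilon)$ be the least $K$ for which some PMM satisfies

$$\limsup_{T\to\infty}\frac1T\,\mathrm{KL}\big(p(\mathbf x_T)\,\|\,p_\theta(\mathbf x_T)\big)\le\varepsilon.\tag{2}$$

Let $K_{\rm HMM}(\varepsilon)\ge K(\varepsilon)$ be the same quantity for time-homogeneous HMMs with Gaussian emissions.

### 1.2. Earlier work

#### 1.2.1. Linear models

The linear models compared in [2, 3] have rational spectra, which excludes fractional ARIMA (FARIMA) processes [4]. For FARIMA$(0,d,0)$ with $0<d<1/2$, Song [5] shows that linear-state predictors need $\Theta(\log^2(1/\varepsilon))$ real coordinates to reach excess forecast risk $\varepsilon$. Storing these coordinates to precision $\varepsilon$ takes of order $\log^3(1/\varepsilon)$ bits.

#### 1.2.2. Finite-state models

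Approximation by HMMs is studied in [6, 7], and optimal orders for static Gaussian mixtures are given in [8]. Regime switching is known to imitate some statistics of long memory [9]. In the other direction, the information between past and future bounds the size of the state from below [10, 11]. To our knowledge, no polynomial upper bound on $K(\varepsilon)$ was known for a fractional process.

#### 1.2.3. Filtering inference

The loss caused by hiding future observations from a variational distribution is analyzed in [12]. Quantization bounds for predictive states appear in [13, 14].

### 1.3. Scope of the paper

We determine the order of $\log K(\varepsilon)$ for spectra with power-law singularities that satisfy the smoothness condition (3) below. The main step is a construction. For FARIMA processes, it uses asymptotically fewer *bits* than the linear predictors of [5] use *real coordinates*.

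The construction combines three known ideas: multiresolution Gaussian models [15], the open and closed bonds of Edwards and Sokal [16], and dyadic decompositions of densities in the manner of Li and El Gamal [17]. What is new is that they give an exact discrete representation of a multiscale model at a bounded cost per scale, whatever the required accuracy.

Section 2 states the results. Section 3 gives the construction, Section 4 proves the lower bounds, and Section 5 treats variational inference.

## 2. THEORETICAL RESULTS

Let $S$ be a finite nonempty set of frequencies, and let $\rho(\omega)$ be the distance from $\omega$ to $S$ on the circle. We call $f$ *admissible* if it is positive and $C^6$ outside $S$ and, for some $a\in[0,1)$,

$$f\le C\rho^{-a},\qquad |f^{(k)}|\le Cf\rho^{-k}\quad(1\le k\le6).\tag{3}$$

We call it *balanced* if moreover $f(s+\omega)\asymp f(s-\omega)$ as $\omega\downarrow0$, for each $s\in S$.

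FARIMA processes of any order $d<1/2$, fractional Gaussian noises and stationary Gegenbauer processes are balanced. Unbalanced singularities occur in models of asymmetric seasonal long memory [18].

**Proposition 1** *Let $f$ be admissible. Put $\kappa=1$ if $f$ is balanced and $\kappa=3$ otherwise. Then, for $\varepsilon\le1/2$,*

$$\log K_{\rm HMM}(\varepsilon)\le C\log^\kappa(1/\varepsilon).$$

*Moreover, for each $n\ge2$, some HMM with Gaussian emissions and at most $\exp(C\log^\kappa n)$ states generates its first $n$ observations within total variation $n^{-2}$ of the true law.*

Thus no test based on $n$ observations reliably separates a FARIMA process from a suitable switching model with $n^C$ regimes.

**Proposition 2** *Let $\gamma_k=\langle e^{-ik\omega}\log f\rangle$. Without any smoothness assumption, for $\varepsilon\le1/2$,*

$$\log K(\varepsilon)\ge c\sum_{1\le k\le\varepsilon^{-1/2}}k\gamma_k^2-C.$$

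The two bounds match for power laws.

**Proposition 3** *Let $f$ be admissible, with $f(s\pm\omega)\asymp\omega^{-2d_s^\pm}$ as $\omega\downarrow0$ for each $s\in S$, where the exponents are not all zero. Then, as $\varepsilon\to0$,*

$$\log K(\varepsilon)\asymp\log K_{\rm HMM}(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon)&\text{if }d_s^+=d_s^-\text{ for all }s,\\ \log^3(1/\varepsilon)&\text{otherwise.}\end{cases}$$

In this class, polynomially many states suffice exactly when the exponents are symmetric. The extra dependencies of the PMM save at most a constant fraction of the bits that an HMM needs.

## 3. CONSTRUCTION OF THE MODELS

We say that a random sequence $X_1,\dots,X_n$ is *$(K,\eta)$-generated* if there are a Markov chain $(h_t)$ on $K$ states, possibly inhomogeneous, functions $\mu_t$ and a coupling such that

$$\mathbb P\big(\max_t|X_t-\mu_t(h_t)|>\eta\big)\le\eta.$$

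We use three elementary rules.

- **(R1)** A sum of independent sequences is generated by the product chain. The values of $\log K$ add, and so do the errors.
- **(R2)** A linear combination of $D$ consecutive terms, in a window that moves forward with $t$, is generated by storing $D$ consecutive states. This multiplies $\log K$ by $D$, and the size of the error by at most the $\ell^1$ norm of the coefficients.
- **(R3)** Two centered Gaussian $n$-vectors whose covariance entries differ by at most $\delta$ have a coupling with $\mathbb E|X-X'|^2\le n^2\delta$. This follows from $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|$.

Complex Gaussian processes below are circular. If $X$ has spectral density $\tilde f$, the covariances of $\sqrt2\,\mathrm{Re}\,X$ and of $x$ differ by at most $\langle|f-\tilde f|\rangle$.

### 3.1. A bounded cost per scale

Fix a smooth $2\pi$-periodic function $\varphi$ with values in $[0,1]$, equal to $1$ for $|\omega|\le\pi/4$ and to $0$ for $\pi/3\le|\omega|\le\pi$. Put

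$$\Phi_0=1,\qquad\Phi_{j+1}(\omega)=\Phi_j(\omega)\varphi(2^j\omega)^2.$$

For $j\ge1$ and $|\omega|\le\pi$, induction shows that $\Phi_j(\omega)=0$ unless $|2^j\omega|\le2\pi/3$.

**Lemma 1** *Let $\sigma_0=1$ and $C_0^{-1}\le\sigma_{j+1}/\sigma_j\le C_0$. Let $g_0,\dots,g_L$ be $2\pi$-periodic, with $g_j\ge\sigma_j^2/C_0$ and $\|g_j\|_{C^6}\le C_0\sigma_j^2$. Consider the stationary complex Gaussian process with spectral density*

$$G(\omega)=\sum_{j=0}^L\Phi_j(\omega)g_j(2^j\omega).\tag{4}$$

*For $\eta\le1/2$ and $n\le1/\eta$, any $n$ consecutive values are $(K,\eta)$-generated with $\log K\le C\Lambda$, where $\Lambda=L+\log(1/\eta)$ and $C$ depends only on $C_0$.*

*Proof.* All constants in this proof depend only on $C_0$.

**Step 1: a multiscale Gaussian vector.** Let $N$ be a large power of two. Level $j$ carries sequences on $\mathbb Z/(2^{-j}N)\mathbb Z$. The entry of index $k$ is placed at time $2^jk$ modulo $N$, taken in $(-N/2,N/2]$.

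For a symbol $b$, let $U_b$ map level $j+1$ to level $j$ by $\widehat{U_by}(\omega)=b(\omega)\hat y(2\omega)$, with unitary discrete Fourier transforms. This operator inserts zeros and filters by $\sqrt2\,b$. Let $\xi^0,\dots,\xi^L$ be independent stationary complex Gaussian sequences with spectra $g_j/\sigma_j^2$, and set

$$z^{L+1}=0,\qquad z^j=\tau_jU_\varphi z^{j+1}+\xi^j,\qquad\tau_j=\sigma_{j+1}/\sigma_j.\tag{5}$$

The map $\omega\mapsto2\omega$ is injective on the support of $\varphi$, so the Fourier coefficients of each $z^j$ are independent. Hence $z^j$ is stationary. The part of its spectrum due to $\xi^i$, for $i\ge j$, is

$$\sigma_j^{-2}\Phi_{i-j}(\omega)g_i(2^{i-j}\omega).\tag{6}$$

In particular, the covariances of $z^0$ are Riemann sums for those of (4). By (R3), we can take $N$ so large that $z^0(1),\dots,z^0(n)$ are all within $\eta/2$ of the target with probability at least $1-\eta/2$. No bound below depends on $N$.

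The real and imaginary parts of the $z^j(k)$ are called *coordinates*, and $z$ is the vector of all coordinates.

**Step 2: local forms.** Coordinates may have large variances, so we express the density through differences. Fix an integer $R$ with $2^{R-1}\ge C_0$. Choose a trigonometric polynomial $\varphi_0$ such that $\varphi-\varphi_0$ vanishes to order $R$ at $0$ and $\pi$. Then $\varphi=\varphi_0+(1-e^{-2i\omega})^R\varphi_1$ with $\varphi_1$ smooth. With $\Delta$ the difference operator, put

$$\alpha^j=z^j-\tau_jU_{\varphi_0}z^{j+1},\qquad\beta^j=\Delta^Rz^j.$$

Equation (5) becomes

$$\xi^j=\alpha^j-\tau_jU_{\varphi_1}\beta^{j+1}.\tag{7}$$

The *atoms* of level $j$ are the real and imaginary parts of the entries of $\alpha^j$, $\beta^j$ and $\beta^{j+1}$. Each atom is a linear form with bounded coefficients in at most $C$ coordinates, all within distance $C2^j$ of its position.

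Write an atom of level $j$ as $A=\sum_{i\ge j}A^{(i)}$, where $A^{(i)}$ is linear in $\xi^i$. Its parts have standard deviations

$$\mathrm{sd}(A^{(i)})\le C2^{-(i-j)}.\tag{8}$$

Indeed, for $\beta^j$, formula (6) and the support of $\Phi_{i-j}$ bound the variance by $C(C_02^{-R})^{2(i-j)}$. For $\alpha^j$, use (7) and the summability of the coefficients of $\varphi_1$.

The map (5) has unit Jacobian. The density of $z$ is therefore proportional to $\exp(-\sum_j\xi^{j*}P_j\xi^j)$, where $P_j$ is circulant with symbol $\sigma_j^2/g_j$.

Substituting (7) turns the exponent into a sum of terms $JAA'$, with $A,A'$ atoms of a common level $j$. Define the *width* of such a term as $w=\max(1,\lceil d/2^j\rceil)$, where $d$ is the circular distance between the two atoms. All symbols have bounded $C^6$ norms, so $|J|\le Cw^{-6}$. Now write

$$JAA'=\tfrac{|J|}2(A\pm A')^2-\tfrac{|J|}2(A^2+A'^2)$$

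and collect the negative terms atom by atom. The density becomes proportional to

$$\prod_e\psi_e(z),\qquad\psi_e=\exp(\lambda_eA_e^2).\tag{9}$$

Each *factor* $e$ has a level and a width $w_e$. Its form $A_e$ is an atom, or a sum or difference of two atoms. We have $|\lambda_e|\le Cw_e^{-6}$, and $\lambda_e<0$ only if $w_e=1$.

**Step 3: exact discrete labels.** Put $\psi_{e,-1}=0$ and $\psi_{e,0}=\mathbf 1\{\lambda_e\ge0\}$. For $k\ge1$, let $\psi_{e,k}(z)$ be the infimum of $\psi_e$ over the dyadic cube of side $2^{-k}$ that contains the coordinates of $e$. These functions increase to $\psi_e$.

Given $z$, draw independent *precisions* $k_e\ge0$ with $\mathbb P(k_e\le k|z)=\psi_{e,k}(z)/\psi_e(z)$. Then

$$\mathbb P(k_e>k|z)\le Cw_e^{-3}2^{-k/2}(1+|A_e|)\qquad(k\ge0).\tag{10}$$

To check this, note that the probability is at most $C|\lambda_e|2^{-k}(1+|A_e|)$ when $k\ge1$, and at most $\lambda_eA_e^2$ when $k=0$ and $\lambda_e\ge0$. A probability is at most its own square root, which gives (10) in both cases. The remaining case is trivial, since then $w_e=1$.

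The *label* of $e$ consists of $k_e$ and, if $k_e\ge1$, the dyadic cube of side $2^{-k_e}$ containing its coordinates. Each coordinate also receives a label, namely the dyadic interval containing it. This interval has length $2^{-k_*}\in(\eta/8,\eta/4]$ at level $0$, and length $1$ at the other levels.

Call $e$ *active* at $t$ if $t$ lies between the smallest and the largest time of its coordinates, inclusive. Let $h_t$ list the labels of the factors active at $t$ and of the coordinates placed at $t$.

The sequence $(h_t)$ is a Markov chain. Indeed, the joint density of $z$ and the precisions is proportional to $\prod_e(\psi_{e,k_e}-\psi_{e,k_e-1})$, and the term of $e$ is a function of its label. With the labels fixed, integrating out a coordinate gives the length of the intersection of the intervals prescribed for it. This length is a function of $h_t$, where $t$ is the time of that coordinate.

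Each label is present during an interval of times. The law of $(h_t)$ therefore has the form

$$\prod_t\Psi_t(h_t)\ \prod_t\mathbf 1\{h_t,h_{t+1}\text{ agree on their common labels}\},\tag{11}$$

which is Markovian. Conditioning on an event $\bigcap_t\{h_t\in\mathcal H_t\}$ preserves this form. Since $h_t$ determines $z^0(t)$ within $\eta/2$, it remains to find small sets $\mathcal H_t$ of high probability.

**Step 4: the precisions have a short description.** Fix $t\in\{1,\dots,n\}$. If a factor of level $j$ and width $w$ is active, its coordinates lie within circular distance $Cw2^j$ of $t$ or of $N/2$. So at most $Cw$ active factors have a given level and width $w$.

Call the list of active precisions the *pattern*, and define its weight by

$$W=\sum_{e\text{ active},\ k_e\ge1}(k_e+\log_2w_e).$$

By (10) and conditional independence,

$$\mathbb E[2^{W/4}|z]\le\exp\Big(\sum_{e\text{ active}}b_e(1+|A_e|)\Big),\qquad b_e=Cw_e^{-11/4}.$$

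The $b_e$ have a bounded sum at each level. The variables $Z_i=\sum_{e\text{ active}}b_e|A_e^{(i)}|$, for $0\le i\le L$, are independent. By (8), $\sum_eb_e\,\mathrm{sd}(A_e^{(i)})\le C$. Jensen's inequality then gives $\mathbb Ee^{Z_i}\le\mathbb Ee^{C|\mathcal N(0,1)|}\le C$.

Hence $\mathbb E2^{W/4}\le e^{C(L+1)}$, and for a large constant $C_1$,

$$\mathbb P(W>C_1\Lambda)\le\eta^4.\tag{12}$$

Summing $2^{-3W}$ over all patterns shows that the number of patterns with $W\le C_1\Lambda$ is at most

$$2^{3C_1\Lambda}\prod_{e\text{ active}}(1+w_e^{-3})\le e^{C_2\Lambda}.\tag{13}$$

**Step 5: the cubes have a short description.** Fix one of these patterns. Define the *core* as the coordinates of each level $j$ within distance $D2^j$ of $t$ or of $N/2$, where $D=R+\deg\varphi_0$. Let $V$ consist of the core and the coordinates of the active factors with $k_e\ge1$. Then $|V|\le C\Lambda$.

Let $\Sigma_V$ be the unconditional covariance of $z_V$. We claim that

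$$\log\det(I+\Sigma_V)\le C\Lambda.\tag{14}$$

Add independent standard noise to each coordinate. The determinant is the product of the successive conditional variances of these noisy coordinates. We reveal the core first, from level $L$ down to level $0$, and then the rest of $V$.

- On the core of level $j$, the sequence $\tau_jU_{\varphi_0}z^{j+1}$ involves only the core of level $j+1$. Using its noisy version as a predictor leaves an entry of $\alpha^j$ and a bounded combination of noises. Each conditional variance is thus at most $C$.
- Any other coordinate belongs to an active factor $e$ with $k_e\ge1$. Predict it by polynomial extrapolation from $R$ consecutive core values of its own level. The error combines at most $Cw_e$ entries of $\beta$ and $R+1$ noises, with coefficients at most $(Cw_e)^R$. The logarithm of its variance is at most $C(1+\log w_e)$.

The logarithms sum to at most $C(L+1+W)$, which proves (14).

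A chi-square tail bound gives, for a large constant $C_3$,

$$\mathbb P\big(z_V^\top(I+\Sigma_V)^{-1}z_V>C_3\Lambda\big)\le\eta^4e^{-C_2\Lambda}.\tag{15}$$

Every unit lattice cube that meets the ellipsoid $\{y:y^\top(I+\Sigma_V)^{-1}y\le C_3\Lambda\}$ lies in the similar ellipsoid with a larger constant $C_4$. The volume of the latter is at most

$$e^{C_4\Lambda/2}(2\pi)^{|V|/2}\det(I+\Sigma_V)^{1/2}\le e^{C\Lambda}.$$

This bounds the number of such cubes. Given the pattern and the unit cube containing $z_V$, at most $CW+2k_*\le C\Lambda$ further binary digits determine $h_t$.

We now use (12) and a union bound of (15) over the patterns counted in (13). This gives a set $\mathcal H_t$ of size at most $e^{C\Lambda}$ with $\mathbb P(h_t\notin\mathcal H_t)\le2\eta^4$.

Conditioning on $h_t\in\mathcal H_t$ for $1\le t\le n$ changes the law by at most $2\eta^3\le\eta/2$ in total variation. By (11), the conditioned sequence $h_1,\dots,h_n$ is the required chain. ∎

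### 3.2. Balanced spectra

**Lemma 2** *If $f$ is admissible and balanced, $\eta\le1/2$ and $n\le1/\eta$, then $x_1,\dots,x_n$ is $(K,\eta)$-generated with $\log K\le C\log(1/\eta)$.*

*Proof.* Integrating (3) with $k=1$ gives, for small $0<\omega'\le\omega$,

$$(\omega'/\omega)^{C}\le\frac{f(s\pm\omega')}{f(s\pm\omega)}\le(\omega/\omega')^{C}.\tag{16}$$

We first turn every singularity into a pole. Put $u(\omega)=\prod_{s\in S}(1-e^{i(s-\omega)})^r$ and $F=f/|u|^2$, where $2r$ exceeds the exponent in (16) by at least one. Then $F\ge2b$ for some $b>0$.

Take a smooth partition of unity $(\chi_s)$ with $\chi_s=1$ near $s$, and define $F_s$ by

$$F_s(\omega-s)=(F(\omega)-b)\chi_s(\omega)+b/|S|.$$

These functions sum to $F$. For $0<|\omega'|\le|\omega|\le\pi$ and $k\le6$, they satisfy

$$c\Big|\frac{\omega}{\omega'}\Big|\le\frac{F_s(\omega')}{F_s(\omega)}\le C\Big|\frac{\omega}{\omega'}\Big|^C,\qquad|F_s^{(k)}(\omega)|\le C\frac{F_s(\omega)}{|\omega|^k}.\tag{17}$$

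Balance is used here, when $\omega$ and $\omega'$ have opposite signs.

Fix $s$. Put $\sigma_j^2=F_s(2^{-j})$ and $b_j=c_0\sum_{i<j}\sigma_i^2$. By (17), a small $c_0>0$ ensures that $b_j\le F_s(\omega)/2$ whenever $0<|\omega|\le\pi2^{-j}$. For $|\omega|\le\pi$, define

$$g_j(\omega)=(1-\varphi(\omega)^2)\big(F_s(2^{-j}\omega)-b_j\big)+\varphi(\omega)^2c_0\sigma_j^2.$$

For $j\ge1$, make $g_j$ periodic by blending it smoothly with the constant $\sigma_j^2$ on $2\pi/3<|\omega|\le\pi$. This does not change $\Phi_j(\omega)g_j(2^j\omega)$. By (17), the hypotheses of Lemma 1 hold after division by $\sigma_0^2$, with $C_0$ independent of $L$.

The sum (4) telescopes, because

$$\Phi_j(\omega)g_j(2^j\omega)=\Phi_j(F_s-b_j)-\Phi_{j+1}(F_s-b_{j+1}).$$

It equals $G_s=F_s-\Phi_{L+1}(F_s-b_{L+1})$. Thus $0\le G_s\le F_s$, with equality $G_s=F_s$ for $2^{1-L}\le|\omega|\le\pi$.

Let the processes $y_s$ be independent, with spectral densities $G_s$. Apply the finite filter $u$ to $\sum_se^{ist}y_s(t)$. The resulting spectral density $\tilde f$ satisfies

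$$\langle|f-\tilde f|\rangle\le\langle f\,\mathbf 1\{\rho\le2^{1-L}\}\rangle\le C2^{-(1-a)L}.$$

Take $L=\lceil C\log(1/\eta)\rceil$, and apply Lemma 1 to each $y_s$ with accuracy $\eta^C$, for $C$ large. Rules (R1)–(R3) conclude the proof, since $|S|$ and the length of $u$ are constants. ∎

### 3.3. General admissible spectra

**Lemma 3** *If $f$ is admissible, $\eta\le1/2$ and $n\le1/\eta$, then $x_1,\dots,x_n$ is $(K,\eta)$-generated with $\log K\le C\log^3(1/\eta)$.*

*Proof.* Take $\delta=\eta^{C}$, then $\eta'=\delta^{C'}$, then $\ell=\lceil C''\log(1/\eta)\rceil$, with successively large constants. Partition $\{\rho\ge\delta\}$ into $O(\ell)$ intervals $I$ with

$$c\,\mathrm{dist}(I,S)\le|I|\le\mathrm{dist}(I,S)/10.$$

Write $2I$ for the concentric interval of twice the length.

Smooth each jump of $\mathbf 1_I$ by convolving it with $\ell$ uniform densities of width of order $|I|/\ell$, with a small constant (see [19, §1.4]). Use the same smoothing for the two intervals that share an endpoint. We obtain functions $\chi_I\ge0$ supported in $2I$, with $\|\chi_I^{(\ell)}\|_\infty\le(C\ell/|I|)^\ell$. Their sum is at most $1$, and equals $1$ where $\rho\ge2\delta$.

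The $k$th Fourier coefficient of $\chi_I$ has modulus at most $(C\ell/(|I||k|))^\ell$. Truncating the series at degree $O(\ell/|I|)$ thus causes a uniform error of at most $\eta'$. Add $\eta'$ and apply the Fejér–Riesz factorization. This gives a filter $(w_I(t))$ of length $O(\ell/|I|)$ whose symbol $W_I$ satisfies

$$0\le|W_I|^2-\chi_I\le2\eta'.$$

Put $M=\lfloor1/|I|\rfloor$. By (3), there is a periodic function $g_I$ with $g_I(M\omega)=f(\omega)$ on $2I$ which, after division by the value of $f$ at the center of $I$, satisfies the hypotheses of Lemma 1 with $L=0$, uniformly in $I$. Let the $y_I$ be independent processes with spectral densities $g_I$, and set

$$X_I(t)=\sqrt M\sum_kw_I(t-Mk)\,y_I(k).$$

Replacing $W_I$ by $W_I\mathbf 1_{2I}$ changes each $X_I(t)$ by a variable of variance at most $2M\eta'\sup g_I$. After this replacement, $X_I$ is stationary with density $f|W_I|^2\mathbf 1_{2I}$, because $\omega\mapsto M\omega$ is injective on $2I$ modulo $2\pi$. The sum of these densities is within $C\delta^{1-a}+C\ell\eta'$ of $f$ in $L^1$. By (R3), it is enough to generate $\sum_IX_I$ with accuracy $\eta/4$.

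Lemma 1 generates the required values of each $y_I$ with accuracy $\eta'$ and $O(\ell)$ bits. The value $X_I(t)$ involves $O(\ell)$ consecutive values of $y_I$, and there are $O(\ell)$ intervals. By (R1) and (R2), $O(\ell^3)$ bits suffice. ∎

### 3.4. Proof of Proposition 1

Let $v_i$ be the variance of the prediction error from $i$ past observations, and let $v=\lim v_i=\exp\langle\log f\rangle$. Write $H$ for differential entropy and $\bar H=\frac12\log(2\pi ev)$ for the entropy rate. Put

$$E_n=H(x_1,\dots,x_n)-n\bar H=\tfrac12\sum_{i=0}^{n-1}\log(v_i/v).\tag{18}$$

**One block.** Let $p_n$ be the density of $n$ consecutive observations. The least eigenvalue $\lambda$ of its covariance is at least $n^{-C}$. Indeed, a trigonometric polynomial with $n$ terms and unit $L^2$ norm has squared modulus at most $n$. At least half of its squared norm therefore lies in $\{\rho\ge c/n\}$, where $f\ge n^{-C}$ by (16).

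Apply Lemma 2 or Lemma 3 with $\eta=n^{-A}$, and let state $h_t$ emit $\mathcal N(\mu_t(h_t),\eta)$. Call the resulting density $r_n$. Comparing both $p_n$ and $r_n$ with $p_n*\mathcal N(0,\eta I)$ gives

$$\mathrm{TV}(p_n,r_n)\le\eta+\sqrt{n\eta}+C\sqrt n\,\eta/\lambda\le n^{-2}$$

for a large constant $A$. Storing $t$ in the state makes the chain homogeneous. This proves the second assertion.

Add one state, chosen initially with probability $1/2$ and kept throughout the block, which emits $\mathcal N(0,nv_0)$. The corresponding product density $r_n'$ satisfies $p_n/r_n'\le n^{Cn}$. The set $\{r_n<p_n/2\}$ has $p_n$-probability at most $2n^{-2}$. Hence

$$\mathrm{KL}\big(p_n\,\|\,(r_n+r_n')/2\big)\le\log4+2n^{-2}\,Cn\log n\le C.$$

**Concatenation.** Restart the model independently every $n$ steps. This is a homogeneous HMM with at most $\exp(C\log^\kappa n)$ states, and its rate (2) is at most $(C+E_n)/n$. It remains to show that $E_n\le Cn^{1-c}$, and then to take $n=\lceil\varepsilon^{-C}\rceil$.

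Let $\chi$ be $0$ for $\rho\le\delta$, equal to $1$ for $\rho\ge2\delta$, and affine in $\rho$ in between. The function $g=\chi/f+1-\chi$ is at least $c\delta^a$ and has Lipschitz constant at most $\delta^{-C}$. Its Fejér mean of degree $i=\lceil\delta^{-C'}\rceil$ is thus $g(1+O(\delta))$.

Write this mean as $|P(e^{i\omega})|^2$, where the polynomial $P$ has no zero in the unit disc. Using $P/P(0)$ as a prediction error filter gives

$$\log v_i\le\log\langle fg\rangle-\langle\log g\rangle+C\delta.$$

Here $\langle fg\rangle\le1+C\delta^{1-a}$. By concavity of the logarithm, $-\langle\log g\rangle\le\langle\chi\log f\rangle\le\log v+C\delta\log(1/\delta)$. Thus $\log(v_i/v)\le Ci^{-c}$, and (18) completes the proof. ∎

## 4. LOWER BOUNDS FOR PMMS

### 4.1. Proof of Proposition 2

We first adapt the information bound of [10, 11] to approximate PMMs. Take a $K$-state PMM satisfying (2), and put $n=\lceil1/\varepsilon\rceil$ and $T=Mn$. Draw $\mathbf x_T$ from $p$, and $\mathbf h_T$ from $p_\theta(\mathbf h_T|\mathbf x_T)$. The divergence of this joint law from (1) equals the divergence $D_T$ between the observation laws.

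Let $Y_i=(h_{in},x_{in})$, and let $B_i$ be the observations strictly between times $(i-1)n$ and $in$. Under (1), the $B_i$ are independent given all the $Y_i$, and the law of $B_i$ depends only on $Y_{i-1},Y_i$. The chain rule gives

$$D_T\ge\sum_{i=1}^MH(B_i|Y_{i-1},Y_i)-H(B_1,\dots,B_M|Y_0,\dots,Y_M).$$

Conditioning on two latent states lowers entropy by at most $2\log K$. So each term of the sum is at least $H(\mathbf x_n)-2H(x_0)-2\log K$. The subtracted term is at most

$$H(\mathbf x_T)-H(x_0,x_n,\dots,x_{Mn})\le H(\mathbf x_T)-(M+1)\bar H.$$

Dividing by $M$ and letting $M\to\infty$, we obtain

$$E:=E_{n+1}\le2\log K+n\varepsilon+\log(v_0/v)\le2\log K+C.\tag{19}$$

We now bound $E$ from below. Let $f_n$ be the autoregressive spectral density of order $n$ with the same covariances as $f$ up to lag $n$. Let $\gamma_{k,n}$ be the Fourier coefficients of $\log f_n$.

The strong Szegő theorem [20] states that, for a smooth positive symbol $g$, the Toeplitz determinant of size $T$ divided by $e^{T\langle\log g\rangle}$ tends to $\exp\sum_{k\ge1}k|\langle e^{-ik\omega}\log g\rangle|^2$. The prediction variances of $f_n$ are $v_0,\dots,v_n,v_n,\dots$, so

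$$\sum_{k\ge1}k\gamma_{k,n}^2=\sum_{i<n}\log(v_i/v_n)\le2E.$$

Put $\zeta=\log(f/f_n)$. Since $\langle f/f_n\rangle=1$,

$$\langle e^\zeta-1-\zeta\rangle=\log(v_n/v)\le2E/n.$$

We have $e^\zeta-1-\zeta\ge c\min(\zeta^2,|\zeta|)$ and $E/n\le C$. It follows that $|\gamma_k-\gamma_{k,n}|\le\langle|\zeta|\rangle\le C\sqrt{E/n}$. Therefore

$$\sum_{k\le\sqrt n}k\gamma_k^2\le4E+C\frac En\sum_{k\le\sqrt n}k\le CE,$$

and (19) concludes the proof. ∎

### 4.2. Proof of Proposition 3

The upper bounds are given by Proposition 1. For the lower bounds, take a real Schwartz function $\psi$ and put $\hat\psi(\omega)=\int_{\mathbb R}\psi(y)e^{i\omega y}dy$. Then

$$\int_{\mathbb R}\log f(s+y/M)\,\psi(y)\,dy=\sum_k\gamma_ke^{iks}\hat\psi(k/M).\tag{20}$$

Suppose that $d_s^+=d_s^-=d\ne0$. Take $\psi$ even, with integral $1$ and with $\hat\psi$ supported in $[-1,1]$. The left side of (20) is $2d\log M+O(1)$. By the Cauchy–Schwarz inequality, the right side has modulus at most

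$$C+C\Big(\log M\sum_{1\le k\le M}k\gamma_k^2\Big)^{1/2}.$$

So $\sum_{k\le M}k\gamma_k^2\ge c\log M$ for large $M$.

Suppose instead that $d_s^+\ne d_s^-$. Take $\psi(y)=\int b(\omega)\sin(\omega y)\,d\omega$, where $b\ge0$ is a nonzero smooth function supported in $(1,2)$. Then $\psi$ is odd, and $\int_0^\infty\psi=\int b(\omega)\omega^{-1}d\omega>0$. For $M=2^j$, the left side of (20) is

$$2(d_s^+-d_s^-)\,j\log2\int_0^\infty\psi+O(1).$$

For large $j$, we therefore have $\sum_{2^j<k<2^{j+1}}|\gamma_k|\ge cj$. The Cauchy–Schwarz inequality gives $\sum_{2^j<k<2^{j+1}}k\gamma_k^2\ge cj^2$. Summing over $j$ yields $\sum_{k\le M}k\gamma_k^2\ge c\log^3M$ for large $M$.

In both cases, Proposition 2 applies with $M=\varepsilon^{-1/2}$. ∎

## 5. VARIATIONAL INFERENCE FOR PMMS

We call a variational distribution *filtering* if it has the form

$$q(\mathbf h_T|\mathbf x_T)=\prod_tq(h_t|\mathbf h_{t-1},\mathbf x_t).$$

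This includes the conditioning used in [2, eq. (26)]. If $Q(\theta,q)$ is the evidence lower bound, its gap to the true log-likelihood is

$$\Gamma_T=\mathbb E[\log p(\mathbf x_T)-Q(\theta,q)]=\mathrm{KL}\big(p(\mathbf x_T)q(\mathbf h_T|\mathbf x_T)\,\|\,p_\theta(\mathbf h_T,\mathbf x_T)\big).$$

A short quantization argument, of the kind used in [13, 14], shows that this criterion cannot attain the polynomial rate of Proposition 1.

**Proposition 4** *Suppose that $f$ is not a rational function of $e^{i\omega}$. For every $m\ge1$ there is $c_m>0$ such that every $K$-state PMM and every filtering distribution satisfy $\liminf_T\Gamma_T/T\ge c_mK^{-2/m}$.*

*Proof.* Constants here may depend on $m$. By Kronecker's theorem, the Hankel matrix of the covariances has infinite rank. Fix $n$ such that the cross-covariance of two adjacent blocks of length $n$ has rank at least $m+1$.

Put $e_t=\mathbb E[(x_{t+1},\dots,x_{t+n})|\mathbf x_t]$. For $t\ge n$, its covariance dominates a fixed positive semidefinite matrix of rank at least $m+1$. Its conditional covariance given $x_t$ therefore has $m$ eigenvalues at least $c$.

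Since $q$ is filtering, the next $n$ observations given $(\mathbf h_t,\mathbf x_t)$ are Gaussian under $pq$, with mean $e_t$ and bounded variances. Under (1), their conditional law depends only on $(h_t,x_t)$. Let $\hat e_t(h_t,x_t)$ be its vector of coordinatewise medians. Pinsker's inequality, applied to half-lines ending at these medians, bounds the divergence between the two laws below by $c\min(1,|e_t-\hat e_t|^2)$.

Given $x_t$, the vector $\hat e_t$ takes at most $K$ values. Hence $\mathbb P(|e_t-\hat e_t|\le r)\le CKr^m$. Taking $r=cK^{-1/m}$ shows that the expected divergence is at least $cK^{-2/m}$. The chain rule over consecutive blocks, together with data processing, completes the proof. ∎

For a FARIMA process of non-integer order, the exact likelihood therefore reaches accuracy $\varepsilon$ with $\varepsilon^{-C}$ states. The filtering bound needs more than any power of $1/\varepsilon$, whatever networks parametrize the model and the variational distribution.

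## 6. CONCLUSIONS

For admissible Gaussian spectra with power-law singularities, the optimal number of latent bits has order $\log(1/\varepsilon)$ when the exponents are symmetric, and $\log^3(1/\varepsilon)$ otherwise. Pairwise dependencies do not change these orders. For FARIMA processes of non-integer order, the restriction to filtering inference does.

These results concern the size of the latent state. Exact filtering in the constructed HMM still requires a vector of $K$ probabilities, which is why they do not conflict with the predictor bounds of [5]. We have not determined the best exponent in the polynomial bound.
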